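\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}[1]{\operatorname{cl}[#1]}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\COST}{\operatorname{COST}}
\newcommand{\WCDT}{\textnormal{\textsc{PCWCDT}}}
\newcommand{\ACDT}{\textnormal{\textsc{PCACDT}}}
\newcommand{\PCSC}{\textnormal{\textsc{f-PCSC}}}
\newcommand{\BPCSC}{\textnormal{\textsc{b-PCSC}}}
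\newcommand{\MSSC}{\textnormal{\textsc{f-PCMSSC}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}

\title{Outforest Embeddings for Precedence-Constrained\\ Decision Trees and Coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks which precedence constraints make \textsc{Optimal Decision Tree} and \textsc{Set Cover} hard. Both problems have polylogarithmic approximations when the constraints form an outforest, and both become very hard on incidence posets of dense graphs. We show that these incidence posets are the only obstacle to replacing a partial order by an outforest.

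Let $P$ be a poset with $m$ elements and arbitrary costs, and suppose that every graph whose incidence poset occurs in $P$ has at most $d$ edges per vertex. We embed $P$ in a random outforest so that the cost of every precedence-closed set grows, in expectation, by a factor of at most $(\log m)^{\cO(d)}$ for fixed $d$, and at most $2^{\cO(\sqrt{\log m\cdot\log(2d\log m)})}$ for all $d$. An exponent linear in $d$ is necessary. Moreover, a class of posets admits the factor $m^{o(1)}$ for all costs if and only if it has $d=m^{o(1)}$.

As a consequence, worst-case and average-case decision trees, set cover and min-sum set cover have polynomial-time polylogarithmic approximations for all orders of dimension at most three, and for all orders whose Hasse diagram excludes a fixed minor. The first result is sharp: in dimension four, all of these problems are quasi-NP-hard to approximate within $2^{\log^{1-\epsilon}m}$.
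\end{abstract}

\section{Introduction}

Consider a questioner who has to single out one of $n$ hypotheses with the help of $m$ tests. The tests are partially ordered, and a test becomes available only once everything below it has been carried out. The questioner wants a decision tree of small worst-case or average depth. In the non-adaptive counterpart of this task, $m$ partially ordered sets are used to cover $n$ items, and one minimizes the number of sets taken or the average time at which an item gets covered.

Szyfelbein and Dereniowski~\cite{SD} studied these problems together and found two very different regimes. For inforests and outforests they obtained polylogarithmic approximation ratios. For general orders they obtained ratios of about $\sqrt m$, along with evidence that a polynomial loss is unavoidable. Their hard instances, like those of~\cite{MMW}, are built on the \emph{incidence poset} of a dense graph. There is an expensive element for each vertex, a cheap element for each edge, and an edge has to be preceded by its two endpoints.

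Most orders are neither forests nor incidence posets. Suppose, for example, that every test has a dose, a duration and a level of invasiveness, and that it must be preceded by all tests which are milder in all three respects. This is an order of dimension three. Or suppose that the prerequisites are drawn as a planar diagram, in which paths both split and merge. To our knowledge, only the polynomial ratios for general orders were available in either case. This leads to the following question.

\begin{quote}
\emph{If a partial order does not contain the incidence poset of any dense graph, can it be replaced by an outforest?}
\end{quote}

We prove that it can. The replacement depends only on the order, so it serves all of the above problems at once and puts no restriction on the replies of the tests or the contents of the sets.

\subsection{Related Work}

\paragraph{Decision trees and coverings with precedence constraints}
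McClintock, Mestre and Wirth~\cite{MMW} gave an $\cO(\sqrt m)$-approximation for min-sum set cover under arbitrary precedence constraints. The work closest to ours is~\cite{SD}, which introduced the decision tree problems, reduced them to covering, and solved the outforest case by the group Steiner techniques of~\cite{GKR,GNR}. An extension to parallel machines~\cite{Szy} again treats general orders and outforests. Order dimension is an established parameter for problems with additive objectives, such as single machine scheduling~\cite{AMMS} and partially ordered knapsack~\cite{KS}.

\paragraph{Red-Blue Set Cover}
Here one has to cover all blue items while covering few red ones~\cite{CDKM}. Precedence-constrained set cover is the special case in which the red items of a set are its predecessors. Hence it inherits the $\tilde{\cO}(m^{1/3})$-approximation of Chlamt\'a\v{c}, Makarychev and Vakilian~\cite{CMV}. In the plane, constant ratios are known for unit squares~\cite{CH} and unit disks~\cite{MM}.

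\paragraph{Sparse set systems and tree embeddings}
Our assumption says, in effect, that the sets of predecessors form a hypergraph with hereditarily sparse Delaunay graphs. Such hypergraphs have bounded VC-dimension and few small hyperedges~\cite{AKP}. Sparsity of this kind gives good algorithms for geometric set cover~\cite{Var,CGKS}. There it restricts which items a set covers, whereas here it restricts only how costs are shared. The form of our main theorem is modeled on probabilistic tree embeddings of metrics~\cite{Bar,FRT} and of cuts~\cite{Rac}.

\subsection{Our results and techniques}

In an \emph{outforest embedding} of a poset $P$, every node of a rooted forest holds copies of some elements of $P$. Each element is mapped to a node whose root path holds copies of all its predecessors. A set of elements pays for all copies on the union of its root paths. The \emph{stretch} of a random embedding is the largest ratio between the expected payment of a set and the true cost of its closure. The \emph{incidence density} $\delta(P)$ is the largest number of edges per vertex of a graph whose incidence poset occurs in $P$, or $1$ if that number is smaller. Formal definitions are in Section~\ref{sec:prelim}.

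\paragraph{Approximation Results.}
Our main result, Theorem~\ref{thm:main}, constructs in polynomial time a random embedding with the stretch shown in Table~\ref{tab:upper}. The algorithm is the same in every row. It needs neither a drawing of the order nor a representation by coordinates.

\begin{table}[ht]
\caption{Stretch $\sigma$ (Thm.~\ref{thm:main}, Cor.~\ref{cor:special}). The covering problems have ratio $\cO(\sigma\log^2m\log n)$ and the decision tree problems have ratio $\cO(\sigma\log^2m\log^2n)$ (Cor.~\ref{cor:all}).}
\label{tab:upper}
\centering
\begin{tabular}{ll}
\toprule
\textbf{precedence constraints} & \textbf{stretch} \\
\midrule
dimension at most $3$ & $\cO(\log^{11}m)$ \\
planar Hasse diagram & $\cO(\log^{14}m)$ \\
$K_h$-minor-free Hasse diagram, $h$ fixed & $\cO(\log^{3h-1}m)$ \\
incidence density $d$, $d$ fixed & $\cO(\log^{6d+5}m)$ \\
incidence density $d$, $d$ arbitrary & $2^{\cO(\sqrt{\log m\cdot\log(2d\log m)})}$ \\
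\bottomrule
\end{tabular}
\end{table}

The embedding also gives polylogarithmic approximations for \textsc{Red-Blue Set Cover} and \textsc{Min $k$-Union} with disks of arbitrary radii (Corollary~\ref{cor:disks}).

The difficulty is that sparsity controls only small sets, while an element may have very many predecessors. We first use multiplicative weights, as in~\cite{CCGGP,Rac}, to reduce the task to the following one. The elements are split into $\cO(\log m)$ classes, and the average number of copies must be small in each class. We order every class at random and represent a closure by its first element in each class, in the spirit of Cohen's reachability sketches~\cite{Coh}. These representatives form a short word, and our tree is the trie of all the words.

The key choice is to sort the letters of a word by their \emph{ranks within their own classes}. A node whose letter has rank $t$ is then preceded only by letters from a set of size $\cO(t\log m)$. Sparsity shows that there are just $t\cdot\operatorname{polylog}m$ relevant patterns on that set, and a symmetry argument turns this count into a bound on the number of copies.

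\paragraph{Hardness Results.}
Table~\ref{tab:lower} lists the limits of these results. The first row shows that the approximability of the problems jumps between dimensions three and four. The other two rows are unconditional bounds on embeddings. They show that $\delta(P)=m^{o(1)}$ characterizes stretch $m^{o(1)}$ (Corollary~\ref{cor:char}), and that the worst-case stretch for fixed incidence density $d$ is $(\log m)^{\Theta(d)}$.

\begin{table}[ht]
\caption{Lower bounds. The first assumes $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{\operatorname{polylog}N})$.}
\label{tab:lower}
\centering
\begin{tabular}{llll}
\toprule
\textbf{precedence constraints} & \textbf{quantity} & \textbf{lower bound} & \\
\midrule
dimension $4$ & approximation ratio & $2^{\log^{1-\epsilon}(m+n)}$ & Thm.~\ref{thm:dim4} \\
every $P$ with $\delta(P)=d$ & stretch, worst costs & $\sqrt{d/8}$ & Thm.~\ref{thm:sqrt} \\
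some $P$ with $\delta(P)\le d$, $d$ fixed & stretch, worst costs & $\Omega((\log m/\log\log m)^d)$ & Thm.~\ref{thm:exponent} \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation and states the problems. Section~\ref{sec:trees} reduces decision trees to coverings. The embedding is constructed in Section~\ref{sec:embedding} and applied in Section~\ref{sec:cover}. Section~\ref{sec:hardness} contains the lower bounds.

\section{Preliminaries and problem definitions}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$. Logarithms are binary, graphs are simple, and $m,n\ge2$.

\medskip\noindent\textbf{Partial orders.}
Throughout, $(P,\preceq)$ is a poset with $m$ elements. The \emph{closure} of $A\subseteq P$ is $\cl A=\{p: p\preceq a\text{ for some }a\in A\}$, and $\cl a=\cl{\{a\}}$. A set is \emph{precedence-closed} if it equals its closure. A sequence of distinct elements is precedence-closed if each of its prefixes is. The \emph{dimension} of $P$ is the least $k$ such that $P$ is isomorphic to a subset of $\mathbb R^k$ ordered coordinatewise. We regard the Hasse diagram as an undirected graph.

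The \emph{incidence poset} of a graph $G$ has the elements $V(G)\cup E(G)$, and its only strict relations put each edge above its two endpoints. We say that $G$ \emph{occurs} in $P$ if this poset is isomorphic to an induced subposet of $P$.

\begin{definition}[Incidence density]
$\delta(P)$ is the least real $d\ge1$ such that $|E(G)|\le d\,|V(G)|$ for every graph $G$ that occurs in $P$.
\end{definition}

\noindent\textbf{Decision tree problems.}
There is a set $\cH$ of $n$ hypotheses, and every element of $P$ is a \emph{test}, that is, a partition of $\cH$ into \emph{replies}. Every two hypotheses are separated by some test. A decision tree has tests at its internal nodes, branches on their replies, and leads distinct hypotheses to distinct leaves. It is precedence-closed if the tests on every path from the root form a precedence-closed sequence. Let $\COST(D,h)$ be the number of tests on the path of $h$ in the tree $D$.

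\begin{problem}[\WCDT{} and \ACDT]
Find a precedence-closed decision tree $D$ that minimizes $\max_h\COST(D,h)$ (the worst case, \WCDT) or $\sum_h\COST(D,h)$ (the average case, \ACDT).
\end{problem}

\noindent\textbf{Set covering problems.}
There is a universe $\cU$ of $n$ items, and every $a\in P$ \emph{covers} a set $S_a\subseteq\cU$. These sets may be empty or equal. For a sequence $\cC$, the \emph{coverage time} $\ct(u,\cC)$ is the position of the first element that covers $u$, or $|\cC|$ if there is none. Let $\ct(\cC)=\sum_{u\in\cU}\ct(u,\cC)$.

\begin{problem}[\PCSC{} and \MSSC]
Given $0<f\le1$, find a precedence-closed sequence $\cC$ that covers at least $fn$ items and minimizes $|\cC|$ (\PCSC) or $\ct(\cC)$ (\MSSC).
\end{problem}

\begin{problem}[\BPCSC]
Given a budget $b$, find a precedence-closed set of at most $b$ elements that covers as many items as possible.
\end{problem}

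An $(\alpha,1)$-approximation for \BPCSC{} uses at most $\alpha b$ elements and covers at least as many items as the optimum.

\medskip\noindent\textbf{Embeddings.}
The problems above have unit costs, but we construct embeddings for arbitrary costs $w:P\to\mathbb Q_{\ge0}$. We write $w(A)=\sum_{p\in A}w(p)$.

\begin{definition}[Outforest embedding]
An \emph{outforest embedding} of $P$ is a rooted forest $F$ with a \emph{bag} $B(v)\subseteq P$ at every node, and a map $\varphi:P\to V(F)$, such that for every $a\in P$ the bags on the path from the root to $\varphi(a)$ together contain $\cl a$. For $A\subseteq P$, let $F[A]$ be the union of these paths over $a\in A$, and let
\[
w_F(A)=\sum_{v\in F[A]}w(B(v)).
\]
A distribution over embeddings has \emph{stretch} at most $\sigma$ if $\E\,w_F(A)\le\sigma\cdot w(\cl A)$ for all $A\subseteq P$.
\end{definition}

Note that $w(\cl A)\le w_F(A)$ holds for every embedding and every $A$.

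\medskip\noindent\textbf{Set families.}
Let $\cD$ be a family of subsets of $X$. Its \emph{traces} on $Y\subseteq X$ are the distinct sets $D\cap Y$ with $D\in\cD$. The family is \emph{$d$-sparse} if it has at most $d|Y|$ traces of size two on every $Y$. A set is \emph{shattered} if all its subsets are traces on it, and the \emph{VC-dimension} is the largest size of a shattered set. By the Sauer--Shelah lemma, a family of VC-dimension at most $\nu$ has at most $(|Y|+1)^\nu$ traces on $Y$. We write $\nu(P)$ for the VC-dimension of $\{\cl a:a\in P\}$.

\section{Decision trees via coverings}\label{sec:trees}

The reduction below follows~\cite{SD} and~\cite{GNR}. Our covering algorithms meet the coverage requirement exactly, which makes the argument short enough to include.

Let $H\subseteq\cH$ with $|H|\ge2$. For each test $t$, choose a reply that has the largest intersection with $H$ and call it \emph{designated}. Let $t$ cover the members of $H$ outside its designated reply. With the universe $H$ and $f=1-1/|H|$, this is a covering instance $\mathcal I_H$ on the same poset $P$.

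\begin{lemma}\label{lem:path}
For every precedence-closed decision tree $D$, the instance $\mathcal I_H$ has a feasible sequence $\cC$ with $|\cC|\le\max_h\COST(D,h)$ and $\ct(\cC)\le\sum_{h\in H}\COST(D,h)$.
\end{lemma}
\begin{proof}
Start at the root of $D$. As long as at least two members of $H$ agree with all replies so far, the current node is internal. Append its test to $\cC$ and follow the designated reply. The resulting sequence is precedence-closed, is no longer than the height of $D$, and leaves at most one member of $H$ uncovered. The path of any $h\in H$ in $D$ begins with the first $\ct(h,\cC)$ tests of $\cC$.
\end{proof}

\begin{theorem}\label{thm:trees}
An $\alpha$-approximation for \PCSC{} (respectively \MSSC) on the poset $P$ with at most $n$ items gives an $(\alpha\log n)$-approximation for \WCDT{} (respectively \ACDT) on $P$.
\end{theorem}
\begin{proof}
The strategy works in phases. Let $H$ be the set of hypotheses consistent with the replies so far. Compute an approximate solution $\cC$ of $\mathcal I_H$. Perform its tests in order, skipping those already performed, until a reply is not the designated one or $\cC$ ends. In the first case at most $|H|/2$ hypotheses remain, and in the second case only one does. So there are at most $\log n$ phases.

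In a phase, a hypothesis $h$ pays at most $\ct(h,\cC)\le|\cC|$. Apply Lemma~\ref{lem:path} to an optimal tree $D^*$. For \WCDT, each phase costs at most $\alpha\max_h\COST(D^*,h)$. For \ACDT, the sets $H$ that can start the $j$-th phase are pairwise disjoint, so all $j$-th phases together cost at most $\alpha\sum_{h\in\cH}\COST(D^*,h)$.
\end{proof}

\section{Outforest embeddings}\label{sec:embedding}

\subsection{Sparse families}

We start by translating incidence density into a property of closures. The bound on the VC-dimension below is the observation of~\cite[Theorem~6(ii)]{AKP}.

\begin{lemma}\label{lem:sparse}
Let $d=\delta(P)$. The family $\{\cl a:a\in P\}$ is $d$-sparse, and $\nu(P)\le2d+1$.
\end{lemma}
\begin{proof}
Fix $Y\subseteq P$, and let $Y_0$ be the set of its minimal elements. A trace $\{p,q\}$ with $p\prec q$ equals $\cl q\cap Y$, so there are at most $|Y\setminus Y_0|$ such traces.

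Every other trace of size two lies in $Y_0$. For each of them choose one element $a$ whose closure gives this trace. Such an $a$ is above exactly two members of $Y_0$ and is not below or equal to any of them. Two chosen elements are incomparable, since otherwise one trace would contain the other. Hence these traces are the edges of a graph on $Y_0$ that occurs in $P$, and there are at most $d|Y_0|$ of them. The total is at most $d|Y|$.

Finally, a shattered set of size $\nu$ has $\binom\nu2$ traces of size two, so $\binom\nu2\le d\nu$.
\end{proof}

The next lemma is the sampling argument of Clarkson and Shor~\cite{CS}.

\begin{lemma}\label{lem:CS}
Let $\cD$ be a $d$-sparse family on $X$, let $Y\subseteq X$ and $k\ge2$. At most $edk|Y|$ pairs of elements of $Y$ are contained in some $D\in\cD$ with $|D\cap Y|\le k$.
\end{lemma}
\begin{proof}
Keep each element of $Y$ independently with probability $1/k$. Every such pair becomes a trace on the sample with probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(ek^2)$. The expected number of traces of size two on the sample is at most $d|Y|/k$.
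\end{proof}

\subsection{A random trie}\label{sec:trie}

In this subsection $\cD$ is a $d$-sparse family on $X$ of VC-dimension at most $\nu$, where $d\ge1$, and $M\ge8$ is an integer with $|X|,|\cD|\le M$. We are also given a partition of $X$ into \emph{classes} $X_1,\dots,X_L$, some of which may be empty. Algorithm~\ref{alg:trie} builds a tree from these data.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The random trie of $\cD$ for the classes $X_1,\dots,X_L$.}
\label{alg:trie}
Order each class uniformly at random, independently. The \emph{rank} of an element is its position in its own class.\;
Order all of $X$ by rank, breaking ties by class index. Call this the \emph{global order}.\;
\ForEach{$D\in\cD$}{
For each class met by $D$, let the \emph{leader} of $D$ in that class be the first element of the class that belongs to $D$.\;
Let $\varphi(D)$ be the word that lists the leaders of $D$ in the global order.\;
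}
Let $F$ be the tree of all prefixes of the words $\varphi(D)$. Its root is the empty word and has an empty bag.\;
\ForEach{\textnormal{non-root node $v$}}{
Let $\key(v)$ be the last letter of $v$, and let $X_i$ be its class.\;
$B(v)\gets\bigcup\{D\cap X_i: D\in\cD,\ v\text{ is a prefix of }\varphi(D)\}$.\;
}
\Return $F$.
\end{algorithm}

We say that $D$ \emph{passes through} the prefixes of $\varphi(D)$. The following is immediate.

\begin{observation}\label{obs:trie}
The bags of the nodes through which $D$ passes cover $D$, and the keys of these nodes belong to $D$.
\end{observation}

Our goal is to bound the total size of the bags in each class. Fix a class $X_i$ for the rest of the subsection. Let $Y_t$ be the set of all elements of rank at most $t$, so that $|Y_t|\le Lt$. For $S\subseteq X$, the \emph{signature} $\sig_t(S)$ consists of $S\cap Y_t\cap X_i$ and of those leaders of $S$ in the other classes that lie in $Y_t$. Deleting elements outside the signature does not change it:
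\begin{equation}\label{eq:sandwich}
\sig_t(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad\sig_t(S')=\sig_t(S).
\end{equation}
Define
\[
\cK_t=\{\sig_t(D): D\in\cD,\ 1\le|D\cap Y_t\cap X_i|\le2\},
\]
and put
\[
\kappa=\lceil6\log M\rceil,\qquad \beta=L(\lfloor\log M\rfloor+1),\qquad \Delta=\lceil4ed\kappa\beta\rceil,\qquad \lambda_L=2L(\Delta+1)^{\min\{\nu,L\}}.
\]
Note that $\Delta=\cO(dL\log^2M)$.

\begin{lemma}\label{lem:signatures}
For every $t\ge1$ we have $\E|\cK_t|\le\lambda_L\cdot t$.
\end{lemma}
\begin{proof}
Split every class into \emph{blocks}, where block $s\ge0$ consists of the ranks in $[2^s,2^{s+1})$. Call the random orders \emph{good} if, for every $D\in\cD$, each block that contains a leader of $D$ contains at most $\kappa$ elements of $D$.

Block $0$ is a single element and cannot violate this. Fix $D$ and a nonempty block $s\ge1$ of some class, and condition on the set of elements of that class with rank less than $2^{s+1}$. A violation requires that $D$ has more than $\kappa$ elements in this set and that all of them land in block $s$. The block takes up a fraction of at most $2^s/(2^{s+1}-1)\le2/3$ of the available positions. So a violation has probability at most $(2/3)^\kappa\le M^{-3}$. There are at most $M$ sets and at most $M$ nonempty blocks, so the orders are good with probability at least $1-1/M$. Since $|\cK_t|\le M$ always holds, the other outcomes contribute at most $1$ to the expectation.

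Assume now that the orders are good. Let $G$ be the graph on $Y_t$ in which two elements are adjacent if some member of $\cK_t$ contains both. Partition $Y_t$ into at most $\beta$ \emph{parts}: the set $Y_t\cap X_i$, and the intersections of $Y_t$ with the blocks of the other classes. If $D$ is as in the definition of $\cK_t$ and $\sig_t(D)$ meets a part $Z$, then $|D\cap Z|\le\kappa$.

Let $W\subseteq Y_t$, and let $Z,Z'$ be two parts, possibly equal. By Lemma~\ref{lem:CS} with $k=2\kappa$, the graph $G[W]$ has at most $2ed\kappa|W\cap(Z\cup Z')|$ edges with one end in $Z$ and the other in $Z'$. Summing over unordered pairs of parts shows that $G[W]$ has at most $2ed\kappa\beta|W|$ edges. Thus every nonempty induced subgraph of $G$ has a vertex of degree at most $\Delta$. We can therefore list $Y_t$ so that, for every $z$, the set $N(z)$ of neighbors listed before $z$ has size at most $\Delta$.

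Consider the signatures $K=\sig_t(D)\in\cK_t$ whose last element in this list is $z$. Each of them is a clique of $G$, so $K\subseteq N(z)\cup\{z\}$. By~\eqref{eq:sandwich},
\[
K=\sig_t\bigl((D\cap N(z))\cup\{z\}\bigr).
\]
Hence $K$ is determined by the trace of $D$ on $N(z)$, and there are at most $(\Delta+1)^\nu$ such signatures. There are also at most $(\Delta+1)^L$ of them, because $K\setminus\{z\}$ is a subset of $N(z)$ of size at most $L$. Summing over $z\in Y_t$ gives $|\cK_t|\le\lambda_Lt/2$. Therefore $\E|\cK_t|\le\lambda_Lt/2+1\le\lambda_Lt$.
\end{proof}

We turn this count into a bound on the bags by backwards analysis~\cite{Sei}.

\begin{lemma}\label{lem:bags}
We have $\displaystyle\E\sum_{v:\,\key(v)\in X_i}|B(v)|\le\lambda_L(3+2\ln M)\,|X_i|$.
\end{lemma}
\begin{proof}
Let $p_1,p_2,\dots$ be the random order of $X_i$, and let $V_t$ be the set of nodes with key $p_t$. A set $D$ passes through a node $v\in V_t$ exactly when $D\cap\{p_1,\dots,p_t\}=\{p_t\}$. In that case $v$ can be recovered from either $\sig_t(D)$ or $\sig_{t+1}(D)$, by listing the signature in the global order up to $p_t$.

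It follows that $|V_t|$ is at most the number of $K\in\cK_t$ with $K\cap X_i=\{p_t\}$. Condition on the orders of the other classes and on the unordered set $\{p_1,\dots,p_t\}$. This determines $\cK_t$, while $p_t$ is uniform in that set. By Lemma~\ref{lem:signatures},
\begin{equation}\label{eq:nodes}
\E|V_t|\le\frac{\E|\cK_t|}{t}\le\lambda_L.
\end{equation}

For $t<|X_i|$, let $V_t'=\{v\in V_t:p_{t+1}\in B(v)\}$. For each $v\in V'_t$, some $D$ that contains $p_{t+1}$ passes through $v$. So $|V'_t|$ is at most the number of $K\in\cK_{t+1}$ with $K\cap X_i=\{p_t,p_{t+1}\}$. Condition on the orders of the other classes and on the unordered set $\{p_1,\dots,p_{t+1}\}$. This determines $\cK_{t+1}$, while $\{p_t,p_{t+1}\}$ is a uniform pair in that set. Hence
\begin{equation}\label{eq:pairs}
\E|V'_t|\le\frac{\E|\cK_{t+1}|}{\binom{t+1}{2}}\le\frac{2\lambda_L}{t}.
\end{equation}

Finally, condition on the orders of the other classes and on the sequence $p_1,\dots,p_t$. This determines $V_t$ and the bags of its nodes. Every set $B(v)\setminus\{p_t\}$ with $v\in V_t$ lies in $X_i\setminus\{p_1,\dots,p_t\}$, and $p_{t+1}$ is uniform in the latter set. Therefore
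\[
\E\sum_{v\in V_t}\bigl(|B(v)|-1\bigr)=(|X_i|-t)\cdot\E|V'_t|.
\]
For $t=|X_i|$ the left side is zero. By~\eqref{eq:nodes} and~\eqref{eq:pairs}, the expectation in the lemma is at most
\[
\sum_{t=1}^{|X_i|}\Bigl(\lambda_L+\frac{2\lambda_L|X_i|}{t}\Bigr)\le\lambda_L(3+2\ln M)\,|X_i|.\qedhere
\]
\end{proof}

\subsection{Embeddings via tries}

Let $\cD$, $X$, $d$, $\nu$ and $M$ be as in Section~\ref{sec:trie}, and give the elements of $X$ positive integer costs $c$ with $c(X)\le M$. By a \emph{trie} we now mean any rooted tree with bags in $X$, keys at the non-root nodes, an empty root bag and a map $\varphi$ from $\cD$ to the nodes, for which Observation~\ref{obs:trie} holds along the root paths. The \emph{load} of an element $p$ is
\[
\load_F(p)=\frac1{c(p)}\sum_{v:\,\key(v)=p}c(B(v)).
\]
Put $\rho_L=\lceil(2M)^{1/L}\rceil$ and
\[
\sigma_0=4(3+2\ln M)\min_{1\le L\le\lceil\log M\rceil}\rho_L\lambda_L.
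\]

\begin{lemma}\label{lem:prices}
Given positive numbers $y_p$ for $p\in X$, one can find in polynomial time a trie $F$ with all loads at most $M^2$ which, with probability at least $1-2^{-M^2}$, satisfies
\[
\sum_py_p\load_F(p)\le\sigma_0\sum_py_p.
\]
\end{lemma}
\begin{proof}
Let $\Phi=\sum_py_p$ and $x_p=y_p/c(p)+\Phi/M$. Then $x_p\in[\Phi/M,2\Phi]$ and $\sum_px_pc(p)\le2\Phi$. For a given $L$, split $X$ into classes $X_1,\dots,X_L$ so that $x$ varies by a factor of at most $\rho_L$ in each class.

Replace each $p$ by $c(p)$ \emph{twins}, which lie in the same class and in the same sets as $p$. The VC-dimension is unchanged, since no shattered set contains two twins. The family also remains $d$-sparse. Indeed, let $Y'$ be a set of twins, and let $Y\subseteq X$ consist of the elements with exactly one twin in $Y'$. A trace of size two on $Y'$ either corresponds to a trace of size two on $Y$, or consists of all twins in $Y'$ of a single element. So there are at most $d|Y|+(|Y'|-|Y|)\le d|Y'|$ such traces.

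Run Algorithm~\ref{alg:trie} on the twins. Every bag contains all twins of an element or none of them. Replacing twins by the original elements thus gives a trie $F$ in which $c(B(v))$ equals the former size of the bag. Each word has at most one letter in each class, so at most $M$ nodes have a given key, and all loads are at most $M^2$. By Lemma~\ref{lem:bags},
\[
\E\sum_py_p\load_F(p)\le\sum_{i:\,X_i\ne\emptyset}\Bigl(\max_{p\in X_i}x_p\Bigr)\lambda_L(3+2\ln M)\,c(X_i)\le2\rho_L\lambda_L(3+2\ln M)\,\Phi.
\]
For the value of $L$ that defines $\sigma_0$, a run succeeds with probability at least $1/2$ by Markov's inequality. Make $M^2$ runs for every $L\le\lceil\log M\rceil$ and return the best trie. This does not require knowing $d$ or $\nu$.
\end{proof}

\begin{lemma}\label{lem:mwu}
Let $T=M^3$. In time polynomial in $M$ one can find tries $F_1,\dots,F_T$ such that, with probability at least $1-T2^{-M^2}$, every $p\in X$ satisfies $\frac1T\sum_{r}\load_{F_r}(p)\le1+2\sigma_0$.
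\end{lemma}
\begin{proof}
Start with $y_p=1$ for all $p$. In round $r$, obtain $F_r$ from Lemma~\ref{lem:prices} and multiply each $y_p$ by $1+\load_{F_r}(p)/M^2$. If all rounds succeed, then $\sum_py_p$ grows by a factor of at most $1+\sigma_0/M^2$ per round. Since $1+z\ge2^z$ for $z\in[0,1]$, at the end we have
\[
2^{\sum_r\load_{F_r}(p)/M^2}\le y_p\le Me^{\sigma_0T/M^2}.
\]
Taking logarithms shows that the average load of $p$ is at most $(\log M)/M+\sigma_0\log e\le1+2\sigma_0$.
\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm that, given $P$ and costs $w$, outputs a number $\sigma$ and a list of outforest embeddings whose uniform distribution has stretch at most $\sigma$. With $d=\delta(P)$, $\nu=\nu(P)\le2d+1$ and an absolute constant $C$, with probability at least $1-2^{-m}$ we have
\[
\sigma\le\min\Bigl\{C\log^2m\cdot(Cd\log^3m)^{\nu},\ \ 2^{C\sqrt{\log m\cdot\log(2d\log m)}}\Bigr\}.
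\]
\end{theorem}
\begin{proof}
Map all $a$ with $w(\cl a)=0$ to an isolated node whose bag consists of all elements of cost zero. The \emph{scale} of any other $a$ is the integer $k$ with $m^k\le\max_{p\preceq a}w(p)<m^{k+1}$. For each of the at most $m$ scales $k$ that appear, let
\[
P_k=\{p:m^{k-1}\le w(p)<m^{k+1}\},\qquad\cD_k=\{\cl a\cap P_k:a\text{ has scale }k\},
\]
and let $c_k(p)=\lceil w(p)/m^{k-1}\rceil$ for $p\in P_k$. Then $w(p)\le m^{k-1}c_k(p)\le2w(p)$ and $c_k(P_k)\le m^3$. By Lemma~\ref{lem:sparse}, the family $\cD_k$ is $d$-sparse, and its VC-dimension is at most $\nu$.

Apply Lemma~\ref{lem:mwu} to each scale, with $M=m^3$. In every trie of scale $k$, put all elements of cost less than $m^{k-1}$ in the root bag, and map each $a$ of scale $k$ to $\varphi(\cl a\cap P_k)$. The $r$-th embedding in the list is the disjoint union of the $r$-th tries of all scales and the isolated node. It is an embedding by Observation~\ref{obs:trie}. Let $\ell$ be the largest average load over all scales and elements, and output $\sigma=2+4\ell$.

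Fix $A\subseteq P$. The root bag of scale $k$ costs at most $m^k$, and it is used only if $m^k\le w(\cl A)$. So the root bags contribute at most $2w(\cl A)$ in total. A non-root node of scale $k$ is used only if its key lies in $\cl A\cap P_k$. So these nodes contribute on average at most
\[
m^{k-1}\cdot\ell\cdot c_k(\cl A\cap P_k)\le2\ell\cdot w(\cl A\cap P_k).
\]
Every element lies in at most two of the sets $P_k$. Hence the stretch is at most $\sigma$.

With probability at least $1-mT2^{-M^2}\ge1-2^{-m}$ we have $\ell\le1+2\sigma_0$. In that case, for every $L\le\lceil\log M\rceil$,
\[
\sigma\le\cO\bigl(M^{1/L}L\log M\bigr)\cdot\bigl(\cO(dL\log^2M)\bigr)^{\min\{\nu,L\}}.
\]
The choice $L=\lceil\log M\rceil$ gives the first bound. The same inequality gives
\[
\log\sigma=\cO\bigl((\log m)/L+L\log(2d\log m)\bigr).
\]
Since $d\le m$, the choice $L=\bigl\lceil\sqrt{\log m/\log(2d\log m)}\,\bigr\rceil$ gives the second bound.
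\end{proof}

\section{Set covering via outforest embeddings}\label{sec:cover}

We run Theorem~\ref{thm:main} once, with unit costs, and keep the resulting list and the number $\sigma$.

\subsection{\texorpdfstring{\BPCSC}{b-PCSC} via group Steiner orienteering}

As in the treatment of outforests in~\cite{SD}, we use the following algorithm.

\begin{theorem}[Gupta, Nagarajan and Ravi~\cite{GNR}]\label{thm:GSO}
Given a metric on $N$ points, a root, a family of groups of points and a budget $B$, one can find in polynomial time a tour through the root of length $\cO(\log^2N)\cdot B$ that visits at least a quarter as many groups as any tour through the root of length at most $B$.
\end{theorem}

\begin{theorem}\label{thm:budget}
\BPCSC{} has an $(\cO(\sigma\log^2m\log n),1)$-approximation.
\end{theorem}
\begin{proof}
Turn each embedding $F$ in the list into a tree metric with polynomially many points. To do so, join the roots to a new root, give the edge above each node $v$ the length $|B(v)|$, and contract the edges of length zero. An item $u$ corresponds to the group $\{\varphi(a):u\in S_a\}$.

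Let $\cC^*$ be an optimal solution, and suppose that it covers $k^*$ items. Some $F$ in the list has $w_F(\cC^*)\le\sigma b$. In that tree, a tour of length at most $2\sigma b$ visits all of $\varphi(\cC^*)$.

In one round, apply Theorem~\ref{thm:GSO} to every tree, with budget $2\sigma b$ and the groups of the items that are still uncovered. Take the tour that visits the most groups. Let $A$ be the set of all $a$ such that this tour visits $\varphi(a)$, and add $\cl A$ to the solution. In the corresponding embedding $F$, the tour crosses the edge above every node of $F[A]$, so $|\cl A|\le w_F(A)=\cO(\sigma\log^2m)\cdot b$.

If $k<k^*$ items were covered before the round, then $\cC^*$ covers at least $k^*-k$ of the remaining ones. So the round covers at least $(k^*-k)/4$ new items. After $\lfloor\log_{4/3}n\rfloor+1$ rounds, at least $k^*$ items are covered.
\end{proof}

\subsection{\texorpdfstring{\PCSC{} and \MSSC{} via \BPCSC}{f-PCSC and f-PCMSSC via b-PCSC}}

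Both reductions appear in~\cite{SD} in a bicriteria form. Without a loss in coverage, plain doubling of the budget is enough.

\begin{lemma}\label{lem:doubling}
An $(\alpha,1)$-approximation for \BPCSC, with $\alpha\ge1$, gives $\lceil4\alpha\rceil$-approximations for \PCSC{} and \MSSC.
\end{lemma}
\begin{proof}
Solve \BPCSC{} for the budgets $1,2,4,\dots,2^{\lceil\log m\rceil}$. Concatenate the solutions, each in a topological order, and omit repeated elements. Let $\cC$ be the shortest prefix that covers at least $fn$ items.

Let $\cC^*$ be any feasible sequence, and let $q=\lceil4\alpha\rceil$. Define $r(t)$ as the number of items left uncovered by the first $t$ elements of $\cC$, except that $r(t)=0$ once at least $fn$ items are covered. Define $r^*(t)$ in the same way for $\cC^*$. For $1\le t\le|\cC^*|$, one of the budgets lies in $[t,2t)$, and the solutions up to this one have at most $qt$ elements in total. Hence $r(qt)\le r^*(t)$ for these $t$, and so for all $t\ge0$. This gives $|\cC|\le q|\cC^*|$. Since $r$ is non-increasing, it also gives
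\[
\ct(\cC)=\sum_{t\ge0}r(t)\le q\sum_{t\ge0}r(qt)\le q\sum_{t\ge0}r^*(t)\le q\cdot\ct(\cC^*).\qedhere
\]
\end{proof}

Theorem~\ref{thm:budget}, Lemma~\ref{lem:doubling} and Theorem~\ref{thm:trees} together give the following.

\begin{corollary}\label{cor:all}
Let $\sigma$ be the bound in Theorem~\ref{thm:main}. There are randomized polynomial-time algorithms with approximation ratio
\begin{itemize}
\item $\cO(\sigma\log^2m\log n)$ for \PCSC{} and \MSSC,
\item $\cO(\sigma\log^2m\log^2n)$ for \WCDT{} and \ACDT.
\end{itemize}
\end{corollary}

\subsection{Special classes of orders}

\begin{lemma}\label{lem:dim3}
If $P$ has dimension at most $3$, then $\delta(P)\le3$ and $\nu(P)\le3$.
\end{lemma}
\begin{proof}
By Schnyder's theorem~\cite{Sch}, a graph is planar if and only if its incidence poset has dimension at most $3$. So every graph that occurs in $P$ is planar, and $\delta(P)\le3$. Among any four points of $\mathbb R^3$, some three attain the maximum in each coordinate between them. A point above these three is also above the fourth, so no four elements are shattered.
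\end{proof}

The next proof contracts Voronoi cells, a known argument for balls in minor-free graphs (see, e.g.,~\cite{ZCZ}). The bound on the VC-dimension also follows from a theorem of Le and Wulff-Nilsen~\cite{LW}.

\begin{lemma}\label{lem:minor}
Every graph that occurs in $P$ is a minor of the Hasse diagram of $P$. In particular, if the Hasse diagram has no $K_h$ minor, where $h\ge2$, then $\nu(P)\le h-1$ and $\delta(P)$ is bounded by a function of $h$.
\end{lemma}
\begin{proof}
Let $G$ occur in $P$ with the vertices $y_1,\dots,y_N$. Let $Z_i$ be the set of all $a\in P$ for which $i$ is the least index with $y_i\preceq a$. These sets are disjoint, and $y_i\in Z_i$. If $a\in Z_i$, then every chain of cover relations from $y_i$ to $a$ stays in $Z_i$. So $Z_i$ is connected in the Hasse diagram.

Let $a$ represent an edge $y_iy_j$ with $i<j$. A chain of cover relations from $y_j$ to $a$ stays in $Z_i\cup Z_j$, starts in $Z_j$ and ends in $Z_i$. Hence $Z_i$ and $Z_j$ are adjacent, and $G$ is a minor.

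A shattered set of size $h$ is an antichain in which every pair is a trace. As in Lemma~\ref{lem:sparse}, it would make $K_h$ occur in $P$. Finally, the number of edges per vertex of a $K_h$-minor-free graph is bounded in terms of $h$~\cite{Mad}.
\end{proof}

\begin{corollary}\label{cor:special}
Theorem~\ref{thm:main} and Corollary~\ref{cor:all} hold with
\begin{itemize}
\item $\sigma=\cO(\log^{11}m)$ for orders of dimension at most $3$,
\item $\sigma=\cO(\log^{14}m)$ for orders with a planar Hasse diagram,
\item $\sigma=\cO(\log^{3h-1}m)$ for orders with a $K_h$-minor-free Hasse diagram, for fixed $h$.
\end{itemize}
\end{corollary}

Elements of cost zero allow us to treat set systems as well. \textsc{Min $k$-Union} asks for $k$ members of a given family whose union is as small as possible.

\begin{corollary}\label{cor:disks}
Consider red points and disks of arbitrary radii in the plane, $m$ objects in total. \textsc{Min $k$-Union} on the sets of red points in the disks has a randomized $\cO(\log^{11}m)$-approximation. \textsc{Red-Blue Set Cover} with $n$ blue points has a randomized $\cO(\log^{12}m\log n)$-approximation.
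\end{corollary}
\begin{proof}
Give cost $1$ to the red points and cost $0$ to the disks, and put each disk above the red points it contains. Apart from isolated vertices, a graph that occurs in this poset is a subgraph of a Delaunay graph, so it is planar and $\delta\le3$. Also $\nu\le3$, since disks have VC-dimension $3$. By Theorem~\ref{thm:main}, the cost of an optimal solution grows by a factor of $\cO(\log^{11}m)$ in some embedding of the list, and no cost decreases in any of them.

On a forest, the first problem is solved exactly by dynamic programming over the number of disks chosen in each subtree. The second is \textsc{Group Steiner Tree} on a tree with $n$ groups, which has an $\cO(\log m\log n)$-approximation~\cite{GKR}. Solve the problem on every embedding and return the best solution.
\end{proof}

\section{Hardness}\label{sec:hardness}

\subsection{Orders of dimension four}

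A \textsc{Label Cover} instance consists of a bipartite graph, a set of labels, and a set of allowed pairs of labels for every edge. Its \emph{value} is the largest fraction of edges that receive an allowed pair when each vertex is given one label. By the PCP theorem and parallel repetition~\cite{ALMSS,Raz}, for every $\epsilon>0$, instances of size $N$ and value $1$ cannot be distinguished in polynomial time from those of value at most $\eta=2^{-\log^{1-\epsilon}N}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\operatorname{polylog}N})$.

The next proof combines the usual reduction to \textsc{Red-Blue Set Cover}~\cite{CDKM} with the folklore fact that incidence posets of bipartite graphs have dimension at most four.

\begin{theorem}\label{thm:dim4}
For every $\epsilon>0$, none of \PCSC, \MSSC, \WCDT{} and \ACDT{} can be approximated within $2^{\log^{1-\epsilon}(m+n)}$ on orders of dimension at most $4$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\operatorname{polylog}N})$.
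\end{theorem}
\begin{proof}
\textbf{Construction.}
The items are the $n$ edges of a \textsc{Label Cover} instance, and $f=1$. For each vertex $u$ and label $x$, create a chain of $\deg(u)$ elements that cover nothing. For each edge $uv$ and allowed pair $(x,y)$, create an element that covers $uv$ and lies above the chains of $(u,x)$ and $(v,y)$.

Number the chains on each side by positive integers smaller than some $K$. Place the elements of the $i$-th left chain, the elements of the $j$-th right chain, and the element above both of them (if any) at
\[
(i,-i,-K-k,-K-k),\qquad(-K-k,-K-k,j,-j),\qquad(i,-i,j,-j),
\]
respectively, where $k=1,2,\dots$ runs down the chain. The coordinatewise order on these points is exactly the required one, so the dimension is at most $4$.

\textbf{Value $1$.}
The chains of a satisfying labeling, together with one element per edge, form a precedence-closed cover of size $3n$. Its total coverage time is at most $3n^2$.

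\textbf{Value at most $\eta$.}
Let $g=1/(5\sqrt\eta)$. Suppose that a precedence-closed set of size at most $gn$ covers at least half of the items. Let $\Lambda_u$ be the set of labels of $u$ whose entire chain is taken. Then
\[
\sum_{uv}(|\Lambda_u|+|\Lambda_v|)=\sum_u\deg(u)|\Lambda_u|\le gn.
\]
So at least $n/4$ covered edges have $|\Lambda_u|+|\Lambda_v|\le4g$. Choosing a uniformly random label from every nonempty $\Lambda_u$ satisfies each of these edges with probability at least $1/(4g^2)$. The value is then at least $1/(16g^2)>\eta$, a contradiction. Hence every cover has size more than $gn$ and total coverage time more than $gn^2/2$.

\textbf{Decision trees.}
We use the reduction of~\cite{SD}, which keeps the order. Take two hypotheses for every item. The test $a$ has a singleton reply for each hypothesis of an item in $S_a$, and one more reply for all other hypotheses. A hypothesis is identified exactly when its item is covered. So the optimal height equals the optimal size of a cover, and the optimal total depth is twice the optimal total coverage time.

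All four problems thus have a gap of at least $g/6$. Since $m+n$ is polynomial in $N$, this exceeds $2^{\log^{1-2\epsilon}(m+n)}$ for large $N$. As $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Orders of large incidence density}

In the remaining proofs we assume that every bag has at most one element. This can be arranged by replacing nodes with paths, which does not change $w_F$. A node with the bag $\{p\}$ is a \emph{copy} of $p$.

\begin{theorem}\label{thm:sqrt}
Every poset $P$ has costs in $\{0,1\}$ for which every distribution over outforest embeddings has stretch at least $\sqrt{\delta(P)/8}$.
\end{theorem}
\begin{proof}
We may assume $\delta(P)>1$. Let $G$ occur in $P$ with $N$ vertices and $\delta(P)N$ edges. Give cost $1$ to its vertices and cost $0$ to all other elements, and consider a distribution of stretch $\sigma$. Call an edge $a$ \emph{short} if $w_F(\{a\})\le4\sigma$. Since $w(\cl a)=2$, every edge is short with probability at least $1/2$.

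On the path to a short edge, take the first copy of each endpoint, and assign the edge to the later of these two copies. If a copy $v$ of a vertex $x$ receives an edge, then the path to $v$ contains at most $4\sigma$ copies of vertices. Every edge assigned to $v$ joins $x$ to one of those vertices. So $v$ receives at most $4\sigma$ edges, and
\[
\sigma N\ge\E\,w_F(P)\ge\frac{\delta(P)N}{8\sigma}.\qedhere
\]
\end{proof}

Together with Theorem~\ref{thm:main}, this answers the question of the introduction in both directions.

\begin{corollary}\label{cor:char}
The posets of a class have outforest embeddings of stretch $m^{o(1)}$ for all costs if and only if they have incidence density $m^{o(1)}$.
\end{corollary}

\subsection{Orders of bounded incidence density}

We finally show that the exponent in Theorem~\ref{thm:main} has to grow linearly with $d$.

\begin{theorem}\label{thm:exponent}
For all integers $d,h\ge1$ there is a poset with costs, with $\delta(P)\le d$ and $\log m=\Theta(d^2h\log(h+1))$, on which every distribution over outforest embeddings has stretch at least $(h+1)^d/4$.
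\end{theorem}

For fixed $d$ this is $\Omega((\log m/\log\log m)^d)$. For $h=1$ it is $2^{\Omega(\sqrt{\log m})}$ with $d=\Theta(\sqrt{\log m})$, which matches the second bound of Theorem~\ref{thm:main} up to a factor of $\cO(\sqrt{\log\log m})$ in the exponent.

\begin{proof}
\textbf{Construction.}
Let $L=dh$, and split $[L]$ into $d$ consecutive \emph{intervals} of length $h$. Let $\cJ$ consist of the sets $J\subseteq[L]$ that meet each interval in a final segment, possibly empty. Put
\[
R=|\cJ|=(h+1)^d,\qquad s=RL(L+1),\qquad Q=s^2.
\]
Take a complete $Q^2$-ary tree with the root at level $0$ and the leaves at level $L+1$. We call its non-root nodes \emph{points}, and write $z_i$ for the ancestor of a leaf $z$ at level $i$. The words ``leaf'', ``level'' and ``ancestor'' always refer to this tree, not to an embedding.

The minimal elements of $P$ are the points, and a point at level $i$ costs $Q^{-i}$. For every leaf $z$ and every $J\in\cJ$ there is a maximal element $(z,J)$ of cost $0$. It lies above $z$ and above the points $z_i$ with $i\in J$. Thus $\log m=\Theta(L\log Q)=\Theta(d^2h\log(h+1))$ and $w(P)\le2Q^{L+1}$.

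\textbf{Incidence density.}
Let $G$ occur in $P$. Each edge of $G$ is a maximal element, and it joins a point $y$ to a proper ancestor $x$ of $y$. This element also lies above every point between $x$ and $y$ whose level is in the same interval as the level of $x$. So $x$ is the deepest proper ancestor of $y$ that belongs to $V(G)$ and has its level in this interval. Each $y$ is therefore the deeper end of at most $d$ edges, and $\delta(P)\le d$.

\textbf{Faulty elements.}
Suppose that some distribution has stretch $\sigma<R/4$. For an embedding $F$, let $v(z,J)$ be the first copy of $z$ on the path to $\varphi(z,J)$. For $i\in[L]$, call $(z,J)$ \emph{$i$-faulty} if one of the following holds:
\begin{itemize}
\item $i\notin J$, and a copy of $z_i$ precedes $v(z,J)$ on this path;
\item $i\in J$, and no copy of $z_i$ precedes $v(z,J)$ on this path.
\end{itemize}

\begin{claim}\label{claim:faulty}
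Fix $i$ and $J$. Let $\pi$ be the probability that $(z,J)$ is $i$-faulty, for random $F$ and a uniformly random leaf $z$. Then $\pi\le2\sigma(L+1)/s$.
\end{claim}
\begin{proof}
A \emph{skeleton of depth $j$} is obtained by selecting the root and letting every selected node at a level less than $j$ select $Q$ distinct children uniformly at random. It has $Q^k$ points at each level $1\le k\le j$, and all points of one level are equally likely to be selected. In both cases below we build a random set $A$, independent of $F$, such that every level contributes at most $1$ to $w(\cl A)$. Hence $\E\,w_F(A)\le\sigma(L+1)$.

\emph{Case $i\notin J$.} Take a skeleton of depth $i-1$. Its deepest nodes have $Q^{i+1}$ children in total. For each such child $x$, choose a uniformly random leaf $z$ with $z_i=x$, and put $(z,J)$ in $A$. Then $\cl A$ has at most $Q^k$ points at a level $k<i$, none at level $i$, and at most $Q^{i+1}$ at each deeper level, as required.

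The expected number of $i$-faulty members of $A$ is $\pi Q^{i+1}$. Each of them brings a copy of a different point of level $i$ into $F[A]$. So $\pi Q\le\sigma(L+1)$, which is stronger than the claim.

\emph{Case $i\in J$.} Take a skeleton of depth $i$. For each of its $Q^i$ points $x$ at level $i$, choose $s$ independent uniformly random leaves $z$ with $z_i=x$, and put the elements $(z,J)$ in $A$. The closure of $A$ is as required, since $sQ^i\le Q^{i+1}$.

Fix $F$ and a selected point $x$. Let $Z_x$ be the set of leaves with ancestor $x$, and let $\pi_x$ be the fraction of $z\in Z_x$ for which $(z,J)$ is $i$-faulty. For such a leaf $z$, the first copy $v$ of $x$ on the path to $\varphi(z,J)$ is preceded by a copy of $z$. Group these leaves by $v$, and let $\mu_v$ be the fraction of $Z_x$ that lies in the group of $v$. Then $\sum_v\mu_v=\pi_x$.

If $\mu_v\le1/s$, then $v\in F[A]$ with probability at least $1-(1-\mu_v)^s\ge s\mu_v/2$, and $v$ costs $Q^{-i}$. If $\mu_v>1/s$, then the path to $v$ contains copies of more than $|Z_x|/s$ leaves from $Z_x$. Since $i\le L$, their total cost is at least
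\[
Q^{2(L+1-i)}\cdot Q^{-(L+1)}/s=Q^{L+1-i}\cdot Q^{-i}/s\ge sQ^{-i}.
\]
The first leaf chosen for $x$ lies in a group of this second kind with probability $\sum_{v:\mu_v>1/s}\mu_v$. Altogether, the copies in $F[A]$ of $x$ and of the leaves in $Z_x$ have expected cost at least $s\pi_xQ^{-i}/2$.

These sets of copies are disjoint for different $x$. Summing over the selected points, and averaging over the skeleton and $F$, gives $s\pi/2\le\sigma(L+1)$.
\end{proof}

\textbf{Conclusion.}
By Claim~\ref{claim:faulty}, the expected fraction of maximal elements that are $i$-faulty for some $i$ is at most $2\sigma L(L+1)/s\le1/2$. For any other maximal element $(z,J)$, the node $v(z,J)$ determines $z$. It also determines $J$, as the set of levels $i\in[L]$ such that a copy of $z_i$ precedes it. So these elements use pairwise distinct copies of leaves, and
\[
\E\,w_F(P)\ge\tfrac12RQ^{2(L+1)}\cdot Q^{-(L+1)}\ge\tfrac R4\cdot w(P).
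\]
This contradicts $\sigma<R/4$.
\end{proof}

\section{Conclusions and open problems}

A partial order can be replaced by a random outforest at a subpolynomial loss, for all costs, exactly when it contains no incidence poset of a polynomially dense graph. If the incidence density is bounded, the loss is polylogarithmic. This extends polylogarithmic approximability of decision trees and coverings from forests to all orders of dimension three and all minor-free Hasse diagrams. It does not extend to dimension four.

Several questions remain. We have not optimized the exponents in Table~\ref{tab:upper}, and we do not know the right stretch in dimension three. Next, Theorems~\ref{thm:sqrt} and~\ref{thm:exponent} limit embeddings and not arbitrary algorithms. Is covering with costs hard to approximate on \emph{every} class of polynomial incidence density? Can a different method achieve a ratio of $g(d)\cdot\log^{\cO(1)}(m+n)$, with an exponent independent of $d$?

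\end{document}
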